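# THE SLATER MARGIN DETERMINES THE DIMENSION-FREE ITERATION COMPLEXITY OF ZEROTH-ORDER NONCONVEX OPTIMIZATION WITH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many iterations are needed to find an $\epsilon$-stationary point of a smooth nonconvex objective under smooth convex constraints. One iteration evaluates all functions exactly at a batch of points, and computation between batches is not counted. Suppose the objective has range at most one, the Slater margin is a small number $\Delta_0$, and the other problem constants are fixed. In high dimension the optimal count is $\Theta(\epsilon^{-2}\Delta_0^{-1/2})$ whenever $\Delta_0\ge e^{-(1-\theta)/\epsilon}$, for any fixed $\theta>0$. If the constraints also have Lipschitz $p$-th derivatives and batches of $\binom{n+p}{p}$ points are allowed in dimension $n$, the count becomes $\Theta(\epsilon^{-2}(1+(\epsilon^{p-1}/\Delta_0)^{2/(3p+1)}))$. With no margin it is $\exp((\frac{2}{3p+1}+o(1))/\epsilon)$. The upper bounds are deterministic and need no linear independence condition. The lower bounds hold for randomized methods, and they use one black-box constraint that is inactive at every KKT point.

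*Index Terms*— Zeroth-Order Optimization, Nonconvex Constrained Optimization, Slater's Condition, Lower Bounds

## 1. INTRODUCTION

Zeroth-order constrained optimization (ZOCO) concerns the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad h_i(x)\le0,\quad i=1,\dots,m. \tag{1}$$

The set $\mathcal X\subset\mathbb R^n$ is known, convex and compact. The objective $f$ may be nonconvex, each $h_i$ is convex, and only their values can be queried.

Dong, Zhao, Pu, Zhou and Yin [1] state an $\mathcal O(\epsilon^{-2})$ iteration bound for ZO-SPLM, a mini-batch version of the first-order method of [2]. They assume a Slater point with margin $\Delta_0$, and linear independence of the active gradients (LICQ) at all KKT points. Under Slater's condition alone, the penalty method of [3] uses $\tilde{\mathcal O}(\epsilon^{-2.5})$ gradients. Recent work [4] instead imposes regularity near the whole feasible set.

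The exponent $2$ is known to be optimal [6, 7], even with parallel queries [8]. For first-order methods it is optimal even for quadratic objectives over known polytopes [9]. These lower bounds do not say what the regularity assumptions are worth.

Two arguments suggest that a small margin should cost little. For convex objectives, Zhang and Lan [5] show that the complexity is governed by the smoothness of the Lagrangian near an optimal multiplier, and LICQ controls that multiplier. Also, an $\epsilon$-stationary point may violate the constraints by $\epsilon$, so one might expect to obtain a margin of order $\epsilon$ by relaxing them.

Both arguments fail for (1). Our contributions are: 1) a lower bound that keeps growing until $\Delta_0$ is exponentially small in $1/\epsilon$, on instances whose exact KKT multipliers are all zero; and 2) a deterministic method that matches it without LICQ, for every order of constraint smoothness. In particular, if the constraints have Lipschitz Hessians, batches of the order $n^2$ used in [1] give $\mathcal O(\epsilon^{-2})$ iterations uniformly over all margins $\Delta_0\ge\epsilon$.

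**Table 1:** Iteration bounds for (1). The last three rows hold under the conditions of Corollary 1.

| Result | Regularity | Constraint smoothness | Batch size | Iterations |
|---|---|---|---|---|
| Stated in [1] | Slater, LICQ | gradient | $\mathcal O(n^2)$ | $\mathcal O(\epsilon^{-2})$, instance-dependent constant |
| This paper | margin $\Delta_0$ | gradient | $n+1$ | $\Theta(\epsilon^{-2}\Delta_0^{-1/2})$ |
| This paper | margin $\Delta_0$ | Hessian | $\binom{n+2}{2}$ | $\Theta(\epsilon^{-2}(1+(\epsilon/\Delta_0)^{2/7}))$ |
| This paper | feasibility only | gradient | $n+1$ | $e^{(1/2+o(1))/\epsilon}$ |

For $p=1$ and $\Delta_0\gtrsim\epsilon$, our rate is the one suggested by combining [5] with the bounds for weakly convex functions in [10]. The exponent $2/(3p+1)$ is familiar from convex optimization [12].

Our hard instance borrows the gates and random rotation of [7], the insertion of convex chains between gates from [11], and the flat links of [13]. Our method uses Monteiro–Svaiter acceleration [14] with the momentum damping of [15], and reweights a logarithmic penalty as in [16]. The complementarity residual that makes tiny margins matter is of the product type studied in [17].

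## 2. THE ZO-RPM ALGORITHM

Let $\Lambda\ge1$ bound the problem constants, and let $p\ge1$ be the order of constraint smoothness, as in Assumption 1 below. Write $h=(h_1,\dots,h_m)^\top$, let $\nabla h$ be its Jacobian, and put

$$v(x):=\|[h(x)]_+\|,\qquad Y_B:=\{y\in\mathbb R^m_+:\|y\|\le B\}.$$

Then $Bv(x)=\max_{y\in Y_B}\langle y,h(x)\rangle$.

A *batch at $x\in\mathcal X$* consists of the $\binom{n+p}{p}$ points $x+ra$ with $a\in\mathbb Z_+^n$ and $\|a\|_1\le p$. It gives a forward-difference gradient $\widehat\nabla f(x)$ and an interpolant $\hat h_x$ of $h$ of degree $p$. Appendix A shows that $\widehat\nabla f(x)=\nabla f(x)+o_r(1)$ and that, for $u\in\mathcal X$,

$$\|h(u)-\hat h_x(u)\|\le\Lambda\|u-x\|^{p+1}+o_r(1),\qquad \|\nabla h(u)-\nabla\hat h_x(u)\|\le\Lambda\|u-x\|^{p}+o_r(1). \tag{2}$$

Here $o_r(1)$ denotes a quantity that vanishes as $r\to0$, uniformly over the problem class, when $n$ and the other algorithm parameters are fixed. None of our iteration bounds depends on $r$.

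Let $P$ be a differentiable, concave, increasing function on $[0,\infty)$ with $P(0)=0$. The algorithm decreases $\Psi:=f+P\circ v$. At a center $\bar x$ it sets $B=P'(v(\bar x))$ and forms

$$S(u):=q(u)+Bv(u),\qquad q(u):=\langle\widehat\nabla f(\bar x),u-\bar x\rangle+\tfrac\Lambda2\|u-\bar x\|^2 .$$

The function $S$ is $\Lambda$-strongly convex. Smoothness of $f$ and concavity of $P$ give

$$\Psi(u)-\Psi(\bar x)\le S(u)-S(\bar x)+o_r(1),\qquad u\in\mathcal X. \tag{3}$$

A step from $\tilde x\in\mathcal X$ computes

$$x^+\in\arg\min\big\{q(u)+B\|[\hat h_{\tilde x}(u)]_+\|+\tfrac{L_0}{2}\|u-\tilde x\|^2:\ u\in\mathcal X,\ \|u-\tilde x\|\le\rho\big\}. \tag{4}$$

Put $d=x^+-\tilde x$. The first-order optimality conditions of (4) provide $y\in Y_B$, a normal vector $\xi\in N_{\mathcal X}(x^+)$, and $\nu\ge0$ such that

$$\nabla q(x^+)+\nabla\hat h_{\tilde x}(x^+)^\top y+\xi=-(L_0+\nu)d,\qquad \langle y,\hat h_{\tilde x}(x^+)\rangle=B\|[\hat h_{\tilde x}(x^+)]_+\|. \tag{5}$$

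Moreover, $\nu=0$ unless $\|d\|=\rho$. These conditions do not require the interpolant to be convex.

**Algorithm 1** Zeroth-Order Reweighted Penalty Method (ZO-RPM)

*Input:* $x^0\in\mathcal X$, penalty $P$, tolerance $\tau\in(0,1]$, radius $r$.

*Initialize:* $\bar x=x^0$, $\delta=\tau/(15\Lambda)$, $A=2+P(v(x^0))$, and

$$K=\big\lceil(16P'(0)\delta^{p-1})^{\frac2{3p+1}}\big\rceil,\quad L_0=\frac{\Lambda K^2}2,\quad \rho=\frac{\delta}{K^{3/2}},\quad J=1+\Big\lceil\frac{14KA}{\delta^2}+40K\log(128K^2)\Big\rceil .$$

1. Start a stage: query a batch at $\bar x$, form $S$, and set $x=z=\bar x$.
2. For $j=1,\dots,J$:
   - Query a batch at $\tilde x=(Kx+z)/(K+1)$ and compute $x^+,y,\xi,\nu$ from (4)–(5).
   - Query a batch at $x^+$ and set $g=\nabla q(x^+)+\nabla\hat h_{x^+}(x^+)^\top y+\xi$.
   - With $w=L_0/(L_0+\nu)$ and $\alpha=w/K$, update
   $$x\leftarrow\frac{(1-w)x+(w+\alpha)x^+}{1+\alpha},\qquad z\leftarrow\Pi_{\mathcal X}\Big(\frac{z+\alpha x^+-\alpha g/\Lambda}{1+\alpha}\Big).$$
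   - Query $x$. If $S(x)\le S(\bar x)-j\delta^2/(28K)$, set $\bar x\leftarrow x$ and go to line 1.
3. Return $\bar x$, $x^+$ and $y$.

## 3. COMPLEXITY ANALYSIS

### 3.1. Assumptions and Stochastic $\epsilon$-Stationarity

**Assumption 1.** *The functions are defined on $\mathbb R^n$. For an integer $p\ge1$ and numbers $\Lambda\ge1$ and $\Delta_0\in[0,1]$, the following hold.*

- *The diameter of $\mathcal X$ is at most $\Lambda$. On $\mathcal X$ we have $\|\nabla f\|\le\Lambda$, $\|h\|\le\Lambda$ and $\max f-\min f\le1$.*
- *The gradient of $f$ is $\Lambda$-Lipschitz.*
- *Each $h_i$ is convex, its first and $p$-th derivatives are $L_i$-Lipschitz, and $\sum_iL_i^2\le\Lambda^2$.*
- *Some $\hat x\in\mathcal X$ satisfies $h_i(\hat x)\le-\Delta_0$ for all $i$.*

For $p=1$ and $\Delta_0>0$, this is a normalized form of the assumptions of [1] with LICQ removed. The case $\Delta_0=0$ assumes only feasibility.

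For $x\in\mathcal X$ and $y\in\mathbb R^m_+$, define the residuals

$$R_1=\operatorname{dist}\big(0,\nabla f(x)+\nabla h(x)^\top y+N_{\mathcal X}(x)\big),\qquad R_2=v(x),\qquad R_3=|\langle y,h(x)\rangle| .$$

**Definition 1** (following [1]). *A random point $x\in\mathcal X$ is a stochastic $\epsilon$-stationary point if some multiplier $y\ge0$, possibly random, gives $\mathbb E R_i\le\epsilon$ for $i=1,2,3$. If $x$ and $y$ are deterministic, we call $x$ an $\epsilon$-stationary point.*

A *method with batch size $k$* knows $\mathcal X$ and the constants in Assumption 1. In one *iteration* it chooses up to $k$ points of $\mathbb R^n$, using earlier answers and private randomness, and receives the exact values of $f$ and $h$ there. Its output need not be a queried point. An iteration of ZO-SPLM is one such iteration, and an inner step of Algorithm 1 takes three.

**Remark 1.** We do not use the analysis of [1]. The mean squared error bound in its equation (5) omits a term. For uniform directions, that error tends to $(n-1)\|\nabla_x\mathcal L\|^2/k$ as $r\to0$, which is generally nonzero.

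### 3.2. Main Complexity Results

Within a stage, let $u^*$ minimize $S$ over $\mathcal X$, and define

$$E(u):=S(u)-S(u^*),\qquad \Phi:=E(x)+\tfrac\Lambda2\|z-u^*\|^2 .$$

**Lemma 1** (Potential descent). *Under Assumption 1, each inner step changes $\Phi$ to a value $\Phi'$ with*

$$(1+\alpha)\Phi'\le\Phi-\tfrac{L_0}4\|d\|^2+o_r(1). \tag{6}$$

*Consequently,*

$$\Phi'\le\Phi-\frac{\min\{\Phi,\delta^2\}}{8K}+o_r(1). \tag{7}$$

The proof is in Appendix B. Both main theorems are expressed through the function

$$T_p(\epsilon,\Gamma):=\epsilon^{-2}\Big(1+\big(\epsilon^{p-1}/\Gamma\big)^{\frac2{3p+1}}\Big).$$

**Theorem 1** (Upper bound). *Fix $p$, $\Lambda$ and $\theta\in(0,1]$. There are $c,C>0$, depending only on these, with the following property. Let $0<\epsilon\le c$ and $\Delta_0\in[0,1]$. For every problem satisfying Assumption 1, two runs of Algorithm 1 with a sufficiently small $r$ return an $\epsilon$-stationary point. They use batch size $\binom{n+p}{p}$ and at most*

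$$C\,T_p\big(\epsilon,\max\{\Delta_0,e^{-(1+\theta)/\epsilon}\}\big)$$

*iterations.*

The proof, given in Appendix C, has three steps.

1. **Stage count:** Each inner step of a restarted stage is paid for by a decrease of order $\delta^2/K$ in $\Psi$. A stage without a restart certifies stationarity.
2. **Feasibility run:** With the objective set to zero, a logarithmic penalty makes the violation small.
3. **Optimality run:** A linear penalty exploits the margin. If the margin is too small, a logarithmic penalty controls $R_3$ directly.

**Theorem 2** (Lower bound). *For each $p$ there is $\Lambda_p$ with the following property. Fix $\theta\in(0,1]$. There are $c,C>0$, depending only on $p$ and $\theta$, such that the following holds for $0<\epsilon\le c$, $0\le\Delta_0\le c$ and $k\ge1$. Put*

$$T=T_p\big(\epsilon,\max\{\Delta_0,e^{-(1-\theta)/\epsilon}\}\big),$$

*and let $n\ge CT^3\log(kT)$. For every randomized method with batch size $k$ and at most $cT$ iterations, there is a problem with $m=1$, satisfying Assumption 1 with $\Lambda=\Lambda_p$, on which the output is not a stochastic $\epsilon$-stationary point.*

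*This remains true if the method is given a Slater point. Moreover, at every KKT point of the problem, $h<0$, the multiplier is zero, and the gradients of the active constraints defining $\mathcal X$ are orthonormal.*

Thus the hard problems satisfy the LICQ assumption of [1] with $\sigma_{\mathcal X^*}=1$. They are constructed in Section 4, and the proof is in Appendix D.

Let $T^*$ be the optimal worst-case number of iterations under Assumption 1 with batch size $\binom{n+p}{p}$, maximized over $n$, $m$ and $\mathcal X$. The dimension condition of Theorem 2 holds at this batch size for all large $n$. The two theorems therefore give the following.

**Corollary 1.** *Fix $p$, $\Lambda\ge\Lambda_p$ and $\theta\in(0,1)$. For sufficiently small $\epsilon$ and $\Delta_0$ with $\Delta_0\ge e^{-(1-\theta)/\epsilon}$, we have $T^*=\Theta(T_p(\epsilon,\Delta_0))$. For $\Delta_0=0$, we have $\lim_{\epsilon\to0}\epsilon\log T^*=2/(3p+1)$.*

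## 4. THE HARD INSTANCES

### 4.1. Construction

The symbols of this section are independent of those in Algorithm 1. We take $\theta\le1/9$ and prove Theorem 2 with $9\theta$ in place of $\theta$. Throughout, $\Delta_0\le\theta/2$, and $\epsilon$ is sufficiently small in terms of $p$ and $\theta$. Set

$$\gamma=\frac{128\epsilon}{\theta},\qquad \lambda=\frac{\epsilon}{1-5\theta},\qquad \eta=\max\Big\{\frac{2\Delta_0}\theta,\ e^{-(1-9\theta)/\epsilon}\Big\},$$

$$\ell=\max\big\{1,\lfloor(\epsilon^{p-1}/\eta)^{\frac2{3p+1}}\rfloor\big\},\qquad M=\lfloor c_1\theta^2/\gamma^2\rfloor,$$

where $c_1>0$ is a small absolute constant.

Write $x=(s,z,u)$, where $s$ is a scalar and $z,u$ each have dimension at least $\lfloor(n-1)/2\rfloor$. Let

$$\mathcal X=\{-\theta\le s\le1-3\theta,\ \ \|z\|\le\theta,\ \ \|u\|\le1\}.$$

The hidden data are orthonormal vectors $w_{t,j}$ in the $z$-space, for $1\le t\le M$ and $0\le j\le\ell$, and a unit vector $w_*$ in the $u$-space. Define the coordinates

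$$c_{t,j}=\frac{\langle w_{t,j},z\rangle}{\gamma}\ \ (j=0,\ell),\qquad c_{t,j}=\frac{\sqrt\ell\,\langle w_{t,j},z\rangle}{\gamma}\ \ (0<j<\ell),\qquad c_*=3\langle w_*,u\rangle .$$

Fix four $C^\infty$ functions on $\mathbb R$:

- $\psi=0$ on $(-\infty,1]$, $\psi'>0$ on $(1,2)$, and $\psi=1$ on $[2,\infty)$.
- $\varphi=0$ on $(-\infty,-3]$, $0\le\varphi'\le1$, $\varphi'=1$ on $[-2,3]$, and $\varphi'=0$ on $[4,\infty)$.
- $\chi=0$ on $[-1,\infty)$, $-1\le\chi'\le0$, and $\chi'=-1$ on $(-\infty,-2]$.
- $\omega$ is a mollification of $(|a|-\frac38)_+^2$ at radius $\frac18$. It is convex, each derivative of order at least two is bounded, and $(|a|-\frac12)_+^2\le\omega(a)\le(|a|-\frac14)_+^2$.

With the convention $\psi(c_{0,\ell})=1$, define nonconvex gates and convex links by

$$G(z)=\gamma^2\sum_{t=1}^M\big[\chi(c_{t,0})-\psi(c_{t-1,\ell})\varphi(c_{t,0})\big],\qquad U(z)=\frac{\gamma^2}{\ell}\sum_{t=1}^M\sum_{j=1}^{\ell}\omega\big(\ell(c_{t,j}-c_{t,j-1})\big).$$

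With $\beta=(p+1)\lambda$, define an exponential ramp by

$$Q(s)=\big[\beta\log\big(1+e^{(s-1+4\theta)/\beta}\big)\big]^{p+1},\qquad H(s)=Q(s)+\eta s .$$

Let $\iota=1$ if $\ell=1$, and $\iota=0$ otherwise. In a neighborhood of $\mathcal X$, the instance is

$$h=H(s)+(1-\iota)\eta U(z),\qquad f=(1-\psi(c_*))f_1+\psi(c_*)f_2, \tag{8}$$

where

$$f_1=-s+G(z)+\iota U(z)-\gamma^2\psi(c_{M,\ell})\,c_*,\qquad f_2=-1+2\theta+\tfrac\theta4\big(s+\|z\|^2\big).$$

Appendix D extends both functions to $\mathbb R^n$.

### 4.2. Properties

Call a point *unfinished* if $c_{M,\ell}\le1$ and $c_*\le1$. At such a point the objective pushes $s$ upward, and the multiplier must balance this force. High on the ramp, the balance gives $yh\gtrsim\lambda>\epsilon$, even where $h$ is exponentially small. Low on the ramp, it requires $y\gtrsim1/\eta$, which makes the links stiff enough that all $M$ groups must be traversed.

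**Lemma 2** (Residual barrier). *At every unfinished $x\in\mathcal X$ and for every $y\ge0$, at least one of the following holds:*

$$R_1\ge\epsilon/\theta,\qquad R_2\ge\epsilon/\theta,\qquad R_3\ge(1-\theta)\lambda .$$

The last group reveals $w_*$. Moving along $w_*$ replaces $f_1$ by $f_2$ and pulls the point away from the constraint.

**Lemma 3** (Regularity). *The instance satisfies Assumption 1 with $\Lambda$ depending only on $p$ and with Slater point $(-\theta,0,0)$. Its KKT points have the properties stated in Theorem 2.*

## 5. CONCLUSION

The two regularity assumptions of [1] play different roles. LICQ at the KKT points does not change the dimension-free worst-case iteration complexity. The Slater margin determines it up to constant factors until $\Delta_0$ approaches $e^{-1/\epsilon}$. Below that point, our bounds determine the leading constant in the exponent. We have counted only iterations, and we do not claim that the batch size or arithmetic cost of Algorithm 1 is optimal.

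## A. PROOF OF THE ESTIMATOR BOUNDS

Forward differences approximate $\nabla f(x)$ within $\Lambda\sqrt n\,r/2$.

The nodes $\{a\in\mathbb Z^n_+:\|a\|_1\le p\}$ are unisolvent for polynomials of degree at most $p$. Let $\pi_a$ be their Lagrange basis, and let $t_i$ be the degree-$p$ Taylor polynomial of $h_i$ at $x$. Then

$$\hat h_{x,i}(u)-t_i(u)=\sum_a(h_i-t_i)(x+ra)\,\pi_a\big((u-x)/r\big).$$

Each coefficient has absolute value at most $L_i(pr)^{p+1}$. For $r\le1$ and $\|u-x\|\le\Lambda$, the last factor and its gradient in $u$ are $\mathcal O_{n,p,\Lambda}(r^{-p})$. Hence $\hat h_{x,i}-t_i$ and its gradient are $\mathcal O_{n,p,\Lambda}(L_ir)$ on $\mathcal X$. Taylor's theorem and $\sum_iL_i^2\le\Lambda^2$ now give (2). ∎

## B. PROOF OF LEMMA 1

Put $L=L_0+\nu$, so that $wL=L_0$. Since $B\le P'(0)$, the choice of $K$ gives $B\Lambda\rho^{p-1}\le L_0/8$. By (2) and (5),

$$\|g+Ld\|\le\tfrac{L_0}8\|d\|+o_r(1),\qquad Bv(x^+)-\langle y,h(x^+)\rangle\le\tfrac{L_0}4\|d\|^2+o_r(1). \tag{9}$$

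We have $S\ge q+\langle y,h\rangle$, the right side is $\Lambda$-strongly convex, and $\xi\in N_{\mathcal X}(x^+)$. So for some $D=\frac{L_0}4\|d\|^2+o_r(1)$ and all $u\in\mathcal X$,

$$E(u)\ge E(x^+)+\langle g,u-x^+\rangle+\tfrac\Lambda2\|u-x^+\|^2-D. \tag{10}$$

Let $x',z'$ be the updated iterates. The point $z'$ minimizes over $\mathcal X$ the function

$$\zeta(u)=\tfrac\Lambda2\|u-z\|^2+\alpha\big[\langle g,u-z\rangle+\tfrac\Lambda2\|u-x^+\|^2\big].$$

This function is $(1+\alpha)\Lambda$-strongly convex and bounded below by $-\alpha^2\|g\|^2/(2\Lambda)$. Therefore

$$(1+\alpha)\tfrac\Lambda2\|z'-u^*\|^2\le\zeta(u^*)+\tfrac{\alpha^2}{2\Lambda}\|g\|^2 .$$

The definition of $\tilde x$ gives $\alpha(x^+-z)=(w+\alpha)d+w(x-x^+)$. Using this identity, and applying (10) at $u^*$ and at $x$, we obtain

$$\zeta(u^*)\le\tfrac\Lambda2\|z-u^*\|^2+wE(x)-(w+\alpha)E(x^+)+(w+\alpha)\big(\langle g,d\rangle+D\big).$$

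Convexity gives $(1+\alpha)E(x')\le(1-w)E(x)+(w+\alpha)E(x^+)$. Combining these three inequalities,

$$(1+\alpha)\Phi'\le\Phi+(w+\alpha)\big(\langle g,d\rangle+D\big)+\tfrac{\alpha^2}{2\Lambda}\|g\|^2 .$$

By (9), $\langle g,d\rangle+D\le-\frac58L\|d\|^2+o_r(1)$ and $w\|g\|\le\frac98L_0\|d\|+o_r(1)$. Also $\alpha^2/(2\Lambda)=w^2/(4L_0)$. The last two terms are therefore at most $(-\frac58+\frac{81}{256})L_0\|d\|^2+o_r(1)$, which proves (6).

If $w=1$, then (6) gives $\Phi'\le\Phi-\Phi/(2K)+o_r(1)$. If $w<1$, then $\|d\|=\rho$ and $L_0\rho^2/4\ge\delta^2/(8K)$. In both cases (7) follows. ∎

## C. PROOF OF THEOREM 1

**Lemma 4** (Output of one run). *Under Assumption 1 and for sufficiently small $r$, Algorithm 1 stops after $\mathcal O(K(A/\delta^2+\log 2K))$ iterations. With $B=P'(v(\bar x))$, its output satisfies $\Psi(\bar x)\le\Psi(x^0)$, $y\in Y_B$, and*

$$R_1(x^+,y)\le\tau,\qquad 0\le Bv(x^+)-\langle y,h(x^+)\rangle\le\tau,\qquad |Bv(x^+)-Bv(\bar x)|\le\tau. \tag{11}$$

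*Proof.* By (3), a stage that restarts after $j$ steps decreases $\Psi$ by at least $j\delta^2/(29K)$. The total possible decrease is at most $A-1$. The final stage has $J$ steps. This proves the iteration count and $\Psi(\bar x)\le\Psi(x^0)$.

Consider the final stage, and put $E_0=E(\bar x)$. By (3), $E_0\le A$. By strong convexity, the initial potential is at most $2E_0$.

Suppose $E_0\ge2\delta^2$. By (7), the potential drops by at least $\delta^2/(9K)$ per step until it is at most $E_0/2$. This happens at some step $j\le14KE_0/\delta^2\le J$. At that step,

$$S(\bar x)-S(x)\ge E_0/2\ge j\delta^2/(28K),$$

so the stage restarts, a contradiction. Hence $E_0<2\delta^2$.

The potential therefore starts below $4\delta^2$ and stays below $5\delta^2$. By (7), $\Phi'\le(1-\frac1{40K})\Phi+o_r(1)$. Before the last step, $\Phi\le\delta^2/(32K^2)+o_r(1)$. Applying (6) to that step gives

$$\Phi'+\tfrac{L_0}4\|d\|^2\le\frac{\delta^2}{16K^2}.$$

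Thus $\|d\|<\delta/K^2\le\rho$. It follows that $\nu=0$, the updated $x$ equals $x^+$, and $E(x^+)\le\delta^2$. Now (9) gives $\|g\|\le\Lambda\delta$ and the middle claim of (11).

Strong convexity gives $\|x^+-\bar x\|\le4\delta$. Hence $\|\nabla f(x^+)-\nabla q(x^+)\|\le8\Lambda\delta+o_r(1)$, and $R_1\le10\Lambda\delta\le\tau$. Finally,

$$|Bv(x^+)-Bv(\bar x)|\le|E(x^+)-E_0|+|q(x^+)|\le2\delta^2+4\Lambda\delta+8\Lambda\delta^2+o_r(1)\le\tau. \qquad∎$$

*Proof of Theorem 1.* Let $\Gamma=\max\{\Delta_0,e^{-(1+\theta)/\epsilon}\}$. Both runs use $\tau=\theta\epsilon/(6\Lambda)$. For the output of either run, convexity of $h$ and $R_1\le\tau$ imply

$$\langle y,h(x^+)\rangle+\Delta_0\|y\|_1\le\langle\nabla h(x^+)^\top y,\ x^+-\hat x\rangle\le\big(\|\nabla f(x^+)\|+\tau\big)\Lambda, \tag{12}$$

where $f$ is the objective used in that run.

**First run.** Replace $f$ by $0$, take $P(t)=\epsilon\log(1+t/\Gamma)$, and start anywhere in $\mathcal X$. Since $v\le\Lambda$ and $\Gamma\ge e^{-2/\epsilon}$, we have $A=\mathcal O(1)$. By (11) and (12),

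$$\frac{\epsilon\, v(\bar x)}{\Gamma+v(\bar x)}=Bv(\bar x)\le(\Lambda+2)\tau\le\frac\epsilon2 .$$

Hence $v(\bar x)\le\Gamma$. The second run uses the true objective and starts from this point.

**Second run when $\Gamma=\Delta_0$.** Take $P(t)=Bt$ with $B=6\Lambda^2/\Delta_0$, so again $A=\mathcal O(1)$. By (11) and (12), $\Delta_0\|y\|\le3\Lambda^2$, that is, $\|y\|\le B/2$. Therefore

$$Bv(x^+)-\tau\le\langle y,h(x^+)\rangle\le Bv(x^+)/2 .$$

This gives $Bv(x^+)\le2\tau$, so all three residuals at $(x^+,y)$ are at most $\tau$.

**Second run when $\Gamma>\Delta_0$.** Take $P(t)=a\log(1+t/\Gamma)$ with $a=\epsilon/(1+\theta/2)$, so $A\le3$. Since $\Psi(\bar x)\le\Psi(x^0)$ and $f$ has range at most one, $P(v(\bar x))\le1+a\log2$. Hence

$$\Gamma+v(\bar x)\le2\Gamma e^{1/a}=2e^{-\theta/(2\epsilon)} .$$

For small $\epsilon$ this gives $B=a/(\Gamma+v(\bar x))\ge1$. Also $Bv(\bar x)\le a$, so (11) gives $Bv(x^+)\le a+\tau\le\epsilon$. Thus $R_2\le\epsilon$ and $-\tau\le\langle y,h(x^+)\rangle\le\epsilon$.

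**Iteration count.** In every run $P'(0)\le6\Lambda^2/\Gamma$. Hence $K=\mathcal O(1+(\epsilon^{p-1}/\Gamma)^{2/(3p+1)})$ and $\log2K=\mathcal O(1/\epsilon)$. Lemma 4 gives $\mathcal O(K\epsilon^{-2})=\mathcal O(T_p(\epsilon,\Gamma))$ iterations. ∎

## D. PROOF OF THEOREM 2

We first record bounds on the gates and the ramp. We have $\|\nabla G\|=\mathcal O(\gamma\sqrt M)$ everywhere and $|G(0)|=\mathcal O(\gamma^2)$. For small $c_1$ and $\epsilon$, therefore,

$$\gamma\le\theta/2000,\qquad\|\nabla G\|\le\theta/2000,\qquad |G|\le\theta^2\ \text{ on }\mathcal X. \tag{13}$$

The function $Q$ is convex and increasing, and $Q(1-3\theta)\ge\theta^{p+1}$. The inequalities $b/(1+b)\le\log(1+b)\le b$ give

$$\lambda Q'(s)\le Q(s)\le\beta^{p+1}e^{(s-1+4\theta)/\lambda}\le\beta^{p+1}\eta\, e^{s/\lambda},$$

where the last step uses $(1-4\theta)/\lambda\ge(1-9\theta)/\epsilon$. For small $\epsilon$ it follows that

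$$H(s)\ge\lambda H'(s)\ \ (s\ge\lambda),\qquad H'(s)\le2\eta\ \ (s\le\lambda),\qquad H(-\theta)\le-\theta\eta/2\le-\Delta_0. \tag{14}$$

**Lemma 5** (Chain gradient). *Let $\|z\|\le\theta$, $c_{M,\ell}<2$ and $\mu\ge1/4$. Let $\nu\ge0$, with $\nu=0$ unless $\|z\|=\theta$. Then $\xi:=\nabla G+\mu\nabla U+\nu z$ satisfies $\|\xi\|>\gamma/128$.*

*Proof.* Suppose $\|\xi\|\le\gamma/128$. Since $U$ is convex and minimized at $0$, we have $\langle\nabla U,z\rangle\ge0$. Taking the inner product of $\xi$ with $z$ and using (13) gives $\nu\le1/1000$.

Let $t$ be the first index with $c_{t,\ell}<2$, so that $\psi(c_{t-1,\ell})=1$. Put

$$a=c_{t,0},\qquad b=\Big(\frac1\ell\sum_{j=1}^\ell\omega\big(\ell(c_{t,j}-c_{t,j-1})\big)\Big)^{1/2}.$$

The lower bound on $\omega$ and the Cauchy–Schwarz inequality give $\sum_j|c_{t,j}-c_{t,j-1}|\le\frac12+b$.

Let $d\ne0$ be the displacement in $\operatorname{span}\{w_{t,0},\dots,w_{t,\ell}\}$ that moves every $c_{t,j}$ to $4$. Then

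$$\|d\|\le\sqrt3\,\gamma\max_j|4-c_{t,j}|\le2\gamma\big(|4-a|+\tfrac12+b\big).$$

Each partial derivative of $G$ in the $c$-coordinates is nonpositive, and it vanishes when that coordinate is at least $4$. Moreover, $\partial G/\partial c_{t,0}\le-\gamma^2$ if $a\le3$. Convexity gives $\langle\nabla U,d\rangle\le U(z+d)-U(z)=-\gamma^2b^2$. Hence

$$\langle\nabla G+\mu\nabla U,d\rangle\le-\gamma^2D,\qquad D:=(4-a)\mathbf 1\{a\le3\}+b^2/4 .$$

We compare $D$ with $\|d\|$ in two cases.

- If $a\le3$, then $4-a\ge1$ and $b\le1+b^2/4$. So $|4-a|+\frac12+b\le\frac52D$.
- If $a>3$, then $\frac12+b\ge a-c_{t,\ell}>a-2\ge\max\{1,|4-a|\}$. So $b>\frac12$, and $|4-a|+\frac12+b\le4b\le32D$.

In both cases $\|d\|\le64\gamma D$.

The component of $z+d$ in the span of group $t$ has norm at most $7\gamma$. Thus $\langle z,d\rangle\le\langle z+d,d\rangle\le7\gamma\|d\|$. Altogether,

$$\langle\xi,d\rangle\le-\Big(\frac1{64}-\frac7{1000}\Big)\gamma\|d\|<-\frac{\gamma\|d\|}{128},$$

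which contradicts $\|\xi\|\le\gamma/128$. ∎

*Proof of Lemma 2.* At an unfinished point, $\nabla f$ equals the gradient of $-s+G+\iota U$. Suppose $R_1<\epsilon/\theta$ and $R_2<\epsilon/\theta$.

At $s=1-3\theta$ we have $h\ge\theta^{p+1}>\epsilon/\theta$, so $s$ is not the right endpoint of its interval. The $s$-component of every normal vector is therefore nonpositive, and

$$yH'(s)\ge1-R_1\ge1-\theta .$$

If $s\le\lambda$, then (14) gives $y\eta\ge1/4$. Lemma 5 with $\mu=\iota+(1-\iota)y\eta$ then gives $R_1\ge\gamma/128=\epsilon/\theta$, a contradiction. Hence $s>\lambda$. By (14) and $U\ge0$,

$$yh\ge yH(s)\ge\lambda\, yH'(s)\ge(1-\theta)\lambda. \qquad∎$$

*Proof of Lemma 3.*

**Smoothness.** The arguments of $\omega$ in $U$ are linear forms in $z$, whose squares sum to at most $4\ell^3\|z\|^2/\gamma^2$. For $2\le j\le p+1$, the $j$-th derivative of $U$ therefore has operator norm

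$$\mathcal O_p\big((\gamma^2/\ell)(\ell^{3/2}/\gamma)^j\big)=\mathcal O_p\big(\gamma^{1-p}\ell^{(3p+1)/2}\big).$$

If $\ell\ge2$, this is $\mathcal O_p(1/\eta)$. If $\ell=1$, the Hessian of $U$ is $\mathcal O(1)$. Also, $U$ and $\nabla U$ vanish at $0$.

The first derivative of $\log(1+e^b)$ is bounded, and its higher derivatives decay exponentially in $|b|$. So for $j\le p+1$, the $j$-th derivative of its $(p+1)$-th power is $\mathcal O_p((1+|b|)^{p+1-j})$. After rescaling, the derivatives of $Q$ up to order $p+1$ are $\mathcal O_p(1)$ for $s^2\le5$.

In the hidden orthonormal coordinates, the Hessian of $G$ has bounded entries, with at most two nonzero entries per row.

Consequently, on the ball $\|x\|^2\le5$, the derivatives of $f$ of orders $0,1,2$ and those of $h$ of orders $0,\dots,p+1$ are $\mathcal O_p(1)$. The function $h$ is convex.

**Extension.** The set $\mathcal X$ lies in $\{\|x\|^2<3\}$. Multiply $f$ by a fixed smooth function of $\|x\|^2$ that equals one up to $3$ and zero from $5$ on.

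Let $A_p$ be a constant bounding $|h|$ on $\|x\|^2\le5$, and put $W(x)=(A_p+2)(\|x\|^2-3)$. Let $\Sigma$ be a smooth convex function equal to $\max\{b,0\}$ for $|b|\ge1$. Replace $h$ by $W+\Sigma(h-W)$ inside this ball and by $W$ outside it.

The new function equals the old one for $\|x\|^2\le3$ and equals $W$ near $\|x\|^2=5$. It is convex, because $(a,b)\mapsto b+\Sigma(a-b)$ is convex and nondecreasing in both arguments. All required Lipschitz constants are now $\mathcal O_p(1)$ globally. For $\|x\|^2\ge5$, neither function depends on the hidden data.

**Range and margin.** On $\mathcal X$ we have $\iota U\le2\theta^2$, so (13) gives $|f_1+s|\le4\theta^2\le\theta/2$. Hence

$$-1+\tfrac74\theta\le f_2\le-1+\tfrac94\theta<-1+\tfrac52\theta\le f_1\le\tfrac32\theta .$$

Thus $f$ has range at most one. By (14), the point $(-\theta,0,0)$ has margin at least $\Delta_0$.

**KKT points.** The $u$-gradient of the Lagrangian is $3\kappa w_*$, where

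$$\kappa=\psi'(c_*)(f_2-f_1)-(1-\psi(c_*))\gamma^2\psi(c_{M,\ell}).$$

Both terms are nonpositive. If $\kappa<0$, stationarity forces $u=w_*$. But then $c_*=3$ and $\kappa=0$, a contradiction.

Hence $\kappa=0$ at every KKT point, so either the point is unfinished or $c_*\ge2$. Lemma 2 excludes the first case.

In the second case $\nabla f=\nabla f_2$. The $s$-derivative of the Lagrangian is positive, so $s=-\theta$. Taking the inner product of the $z$-stationarity equation with $z$ gives $z=0$. Therefore $h=H(-\theta)<0$ and $y=0$. The active constraints are $-s-\theta\le0$ and possibly $(\|u\|^2-1)/2\le0$, and their gradients are orthonormal. ∎

*Proof of Theorem 2.* Draw the frame $(w_{t,j})$ and the vector $w_*$ uniformly and independently. List them as $w_1,\dots,w_N$, in lexicographic order with $w_*$ last, and regard them as vectors of $\mathbb R^n$. Then $N=M(\ell+1)+1=\Theta_{p,\theta}(T)$. Put $\tau_0=\gamma/(8\ell^{3/2})$.

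Call $x$ *$i$-blind* if $\|x\|^2\ge5$, or if $|\langle w_j,x\rangle|\le\tau_0$ for all $j\ge i$. We claim that at such a point, $f$ and $h$ are unchanged when $w_{i+1},\dots,w_N$ are replaced by zero.

For $\|x\|^2\ge5$ this is clear. Otherwise, each chain coordinate with index at least $i$ has absolute value at most $1/(8\ell)$, and $|c_*|\le1$. Links between two such chain coordinates vanish, and so do $\psi$ and $\chi$ at all these coordinates. Every term involving one of $w_{i+1},\dots,w_N$ is therefore zero both before and after the replacement. This proves the claim.

Consider a method with at most $N-2$ iterations, and treat its output as a query in iteration $N-1$. Run it against a modified oracle that answers iteration $i$ with $w_{i+1},\dots,w_N$ replaced by zero. In this run, the queries of iteration $i$ depend only on the random seed and $w_1,\dots,w_{i-1}$.

Conditionally on these, each $w_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. For a query with $\|x\|^2<5$, the standard spherical cap bound gives

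$$\mathbb P\big(|\langle w_j,x\rangle|>\tau_0\big)\le2e^{-n\tau_0^2/40}.$$

There are at most $kN^2$ pairs of a query and an index, and $\tau_0^{-2}\le T^3$. By the assumption on $n$, with probability at least $1-\theta$ every query of every iteration $i$ is $i$-blind. On this event the modified run coincides with the true run, and the output is unfinished. Hence there is a fixed instance on which the output is unfinished with probability at least $1-\theta$.

Suppose the output on this instance were a stochastic $\epsilon$-stationary point. Lemma 2 and Markov's inequality would give

$$\mathbb P(\text{unfinished})\le\theta+\theta+\frac{1-5\theta}{1-\theta}\le1-2\theta,$$

a contradiction. Since $N-2\ge cT$ for a suitable $c>0$, the iteration bound follows. The set $\mathcal X$ and the Slater point do not depend on the hidden data, so giving them to the method changes nothing. Lemma 3 supplies the remaining claims. ∎
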